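# ON THE ROLE OF THE MEAN JACOBIAN IN THE ANALYSIS OF TWO-CYCLES FOR DAMPED NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper gives a short proof of the result of Bock, Kostina and Schlöder that their "restrictive monotonicity test", in its matrix norm form, excludes two-cycles of the damped Newton method. One matrix identity replaces their chain of four lemmas and yields their descent estimates with the same constants. A level function weighted by the mean Jacobian of the step extends the exclusion of two-cycles from test parameters $\eta<(\sqrt{17}-3)/2$ to all $\eta<2$. Their local convergence theorem is proved as well, and an example shows that the cheaper practical form of the test does admit two-cycles.

## 1. INTRODUCTION

Natural level functions permit large steps of the damped Newton method on ill-conditioned problems. They change from one iterate to the next, however, so a step may undo its predecessor. Bock, Kostina and Schlöder [2] introduced the restrictive monotonicity test (RMT) and showed that, with a sufficiently small parameter, it prevents this.

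The main new theoretical result of [2] is this descent and no-two-cycle statement, developed there in Lemmas 3–6. The only statement labelled a theorem in [2] is a local convergence result of classical type. Both are proved here in full, the latter in Section 2 and the former in Section 4.

The principal simplification concerns two-cycles. The known proof compares the level functions belonging to the two ends of a step. We use instead one level function that belongs to the segment between them, so that no comparison is needed. As in [2], neither longer cycles nor global convergence of the RMT iteration is settled.

## 2. THE FULL-STEP METHOD

Throughout, $D\subset\mathbb R^n$ is open, $F:D\to\mathbb R^n$ is continuously differentiable, and $J=F'$ is nonsingular on $D$. The vector norm is arbitrary, and matrices carry the induced norm. The Newton increment at $x$ is
$$\Delta x=-J(x)^{-1}F(x).$$
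We begin with the iteration $x^{k+1}=x^k+\Delta x^k$ and Theorem 1 of [2].

**Theorem 1 (local convergence)** *Let $0\le\omega<\infty$ satisfy*
$$\|J(x+\Delta x)^{-1}\big(J(x+s\Delta x)-J(x)\big)\Delta x\|\le\omega s\|\Delta x\|^2,\qquad 0<s\le1, \tag{1}$$
*whenever the segment $[x,x+\Delta x]$ lies in $D$. Suppose that $\delta_0:=\frac\omega2\|\Delta x^0\|<1$ and that $D$ contains the closed ball $D^0$ with centre $x^0$ and radius $r_0:=\|\Delta x^0\|/(1-\delta_0)$. Then the iterates stay in $D^0$ and converge to a zero $x^\star\in D^0$ of $F$, and*
$$\|x^k-x^\star\|\le\delta_0^{\,k}\,r_0,\qquad \|\Delta x^{k+1}\|\le\frac\omega2\|\Delta x^k\|^2 .$$

**Proof.** Put $\delta_k=\frac\omega2\|\Delta x^k\|$ and $r_k=\|\Delta x^k\|/(1-\delta_k)$, and let $D^k$ be the closed ball with centre $x^k$ and radius $r_k$. Assume inductively that $\delta_k\le\delta_0$ and $D^k\subset D$. The next step lies in $D^k$, and
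$$F(x^{k+1})=\int_0^1\big(J(x^k+s\Delta x^k)-J(x^k)\big)\Delta x^k\,ds .$$
By (1), $\|\Delta x^{k+1}\|\le\delta_k\|\Delta x^k\|$, which is the quadratic estimate. Hence $\delta_{k+1}\le\delta_k$ and $r_{k+1}\le\delta_kr_k$. Since $\|x^{k+1}-x^k\|=(1-\delta_k)r_k$, we get $D^{k+1}\subset D^k$, completing the induction.

These nested compact balls have a common point $x^\star$. It satisfies $\|x^k-x^\star\|\le r_k\le\delta_0^{\,k}r_0$, and $F(x^\star)=-\lim J(x^k)\Delta x^k=0$. □

Two comments are in order.

1. If $\delta_0>0$, then $\delta_1\le\delta_0^2<\delta_0$ gives $r_1<\delta_0r_0$. The first step and $D^1$ then lie in the interior of $D^0$, so the theorem also holds with the open ball.

2. The theorem belongs to the affine invariant theory of Deuflhard and Heindl [5]. The contraction estimate is the standard one, and the use of shrinking sets follows the idea of Pták's nondiscrete induction [8]. The saving over [2] is modest here: one inclusion replaces the geometric series and the Cauchy argument.

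## 3. DAMPING AND LEVEL FUNCTIONS

A damped step leads from $x$ to
$$y=x+t\Delta x,\qquad 0<t\le1 .$$
We always assume $F(x)\neq0$ and $[x,y]\subset D$. Progress is measured by a level function $\|B^{-1}F(\cdot)\|$ with a nonsingular weight $B$.

**The Jacobian as weight.** The choice $B=J(x)$ gives the natural level function of Deuflhard [3]; see [4] for the theory of general weights and the associated condition number bounds. Ascher and Osborne [1] showed that descent of the natural level function is compatible with two-cycles. The remedy in [2] is to shorten the step until every weight $J(z)$, $z\in[x,y]$, gives descent. The proof bounds a second, weight-dependent curvature in terms of the first, and requires $\eta<(\sqrt{17}-3)/2\approx0.56$. For a different stepsize rule, backward step control, Potschka [7] proves global convergence under suitable regularity assumptions.

**The mean Jacobian as weight.** The matrix
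$$M=M(x,y):=\int_0^1J\big(x+\sigma(y-x)\big)\,d\sigma$$
is the classical secant matrix (see, e.g., [6]). It satisfies
$$F(y)-F(x)=M(y-x),\qquad M(x,y)=M(y,x). \tag{2}$$
Thus the weight $B=M$ is the same for a step and for its reverse. It appears only in the proof and is never computed. I know of no earlier use of this weight to exclude cycles.

## 4. THE RESTRICTIVE MONOTONICITY TEST

Following [2], the step *passes the RMT with parameter $\eta$* if
$$t\,\omega_1(t)\,\|\Delta x\|\le\eta,\qquad 
\omega_1(t):=\sup_{0<s\le t}\frac{\|J(x)^{-1}\big(J(x+s\Delta x)-J(x)\big)\|}{s\|\Delta x\|}. \tag{3}$$
In [2] the largest such $t\le1$ is taken, but any such $t$ will do here. We need one elementary fact: if $\|H\|<1$, then $I+H$ is nonsingular and $\|(I+H)^{-1}\|\le1/(1-\|H\|)$.

**Theorem 2 (descent and absence of two-cycles)** *Let the step from $x$ to $y$ satisfy (3), and put $q=1-t+t\eta/2$.*

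*(a) We have $\|J(x)^{-1}F(y)\|\le q\,\|J(x)^{-1}F(x)\|$.*

*(b) If $\eta<2$, then $M$ is nonsingular and $\|M^{-1}F(y)\|\le q\,\|M^{-1}F(x)\|$.*

*(c) If $\eta<1$, then for every $z\in[x,y]$*
$$\|J(z)^{-1}F(y)\|\le\Big(1-t+\frac{t\eta}2\,\frac{1+\eta}{1-\eta}\Big)\|J(z)^{-1}F(x)\| .$$

*(d) If $\eta<2$, no damped step that passes the RMT with a parameter below $2$ leads from $y$ back to $x$.*

**Proof.** Write $J_0=J(x)$ and $E=J_0^{-1}M-I$. By (3),
$$\|J_0^{-1}J\big(x+\sigma(y-x)\big)-I\|\le\sigma\eta,\qquad0\le\sigma\le1, \tag{4}$$
and integration gives $\|E\|\le\eta/2$. By (2), $F(y)=F(x)-tMJ_0^{-1}F(x)$. For any nonsingular weight $B=J_0P$ this reads
$$B^{-1}F(y)=\big((1-t)I-t\,P^{-1}EP\big)\,B^{-1}F(x). \tag{5}$$

For (a), take $P=I$.

For (b), take $P=I+E$, so that $B=M$. This $P$ is nonsingular because $\|E\|<1$, and it commutes with $E$. Hence $P^{-1}EP=E$, as in (a).

For (c), take $P=J_0^{-1}J(z)$. By (4), $\|P\|\le1+\eta$ and $\|P^{-1}\|\le1/(1-\eta)$.

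For (d), note that $q<1$, so (b) gives $\|M^{-1}F(y)\|<\|M^{-1}F(x)\|$. A step from $y$ back to $x$ has the same $M$, so (b) would also give the opposite inequality. □

The conclusions of [2] are special cases.

1. With $\eta=t\omega_1(t)\|\Delta x\|$, part (a) is the quadratic upper bound of [2, Lemma 3]. With a prescribed $\eta<2$, it is the Armijo-type condition (8) of [2].

2. Part (c) is the combined conclusion of [2, Lemmas 4 and 5]. Its factor is below $1$ exactly when $\eta<(\sqrt{17}-3)/2$. The bounds on $P$ and $P^{-1}$ are those used in [2].

3. For $\eta=1/2$ and iterates $x^{k+1}=x^k+t_k\Delta x^k$, parts (a) and (c) give
$$\|J(x^k)^{-1}F(x^{k+1})\|\le\big(1-\tfrac34t_k\big)\|J(x^k)^{-1}F(x^k)\|,$$
$$\|J(x^{k+1})^{-1}F(x^{k+1})\|\le\big(1-\tfrac14t_k\big)\|J(x^{k+1})^{-1}F(x^k)\|.$$
Applying the first inequality at index $k+1$, and then the second, yields
$$\|J(x^{k+1})^{-1}F(x^{k+2})\|\le\big(1-\tfrac34t_{k+1}\big)\big(1-\tfrac14t_k\big)\|J(x^{k+1})^{-1}F(x^k)\| .$$
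Together with $x^{k+2}\ne x^k$, which is part (d), this is all of [2, Lemma 6].

**Remark** Part (d) uses only (b). The exclusion of two-cycles therefore needs no second curvature, no condition number and no tuning of $\eta$. It holds on the whole range $\eta<2$ for which the test was formulated.

## 5. THE PRACTICAL FORM OF THE TEST

This section is not needed for the proofs above. It shows that the matrix norm in (3) matters.

For computations, [2] replaces $\omega_1$ by
$$\omega_3(t)=\frac{2\,\|J(x)^{-1}\big(F(x+t\Delta x)-(1-t)F(x)\big)\|}{t^2\|\Delta x\|^2}$$
and accepts $t$ when $t\omega_3(t)\|\Delta x\|$ lies in a prescribed interval around $\eta$. By (5) with $P=I$, this quantity equals $2\|E\Delta x\|/\|\Delta x\|$, so $E$ is controlled in one direction only. The authors of [2] expressed the hope that cycling could still be excluded, perhaps with a smaller $\eta$. No fixed $\eta$ achieves this for all $F$.

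**Example (two-cycle for any given $\eta>0$)** Use the Euclidean norm on $\mathbb R^2$, and let
$$g(u)=\frac u2+\frac u{1+u^2}.$$
Up to shift and scaling, this is the scalar example of a Newton two-cycle in [9, Example 1]. It satisfies $g(\pm1)=\pm1$, $g'(\pm1)=1/2$ and $g'\ge3/8$. Define
$$F(x)=\begin{pmatrix}g(u)\\ v+(u^2+3)/4\end{pmatrix},\qquad v=\frac{2x_2}\eta,\quad u=x_1e^{-v}.$$
Both $x\mapsto(u,v)$ and $(u,v)\mapsto F$ are smooth diffeomorphisms of $\mathbb R^2$. Hence $J$ is nonsingular everywhere, $F$ has exactly one zero, and the sublevel sets of $\|F\|$ are compact.

At $x^\pm=(\pm1,0)^T$ we have $F(x^\pm)=(\pm1,1)^T$ and, with unit vectors $e_1,e_2$,
$$J(x^\pm)e_1=\pm\tfrac12F(x^\pm),\qquad J(x^\pm)e_2=\tfrac1\eta F(x^\mp).$$
The first relation gives $\Delta x=\mp2e_1$ at $x^\pm$, so full steps exchange $x^+$ and $x^-$. The second gives $J(x^\pm)^{-1}F(x^\mp)=\eta e_2$, whence $\omega_3(1)\|\Delta x\|=\eta$ at both points. The practical test thus accepts both steps of the cycle.

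## 6. CONCLUSIONS

The descent estimates for the RMT come from the single identity (5) through different choices of the weight. The mean Jacobian gives the same descent factor as the natural level function and does not depend on the direction in which the segment is traversed. This excludes two-cycles under the matrix norm test (3) for every $\eta<2$. The conclusion fails for the practical test based on $\omega_3$.
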